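# ONE SCALAR INEQUALITY CONTROLS BOTH NOISES: SHORT PROOFS FOR ICL MEMORIZATION AND GENERALIZATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A linear transformer trained by in-context learning (ICL) can rank its training tasks in opposite orders under counterfactual memorization (CF-Mem) and verbatim memorization (VB-Mem). Anonymous (2027) proves this and connects both scores to a high-probability generalization bound, the main technical theorem of that paper. We give a shorter, self-contained proof of the bound. Measuring the trained parameter in nuclear norm reduces both the training noise and the evaluation noise to a product of two scalar Gaussians. The proof needs no determinant formula, no concentration theorem for Lipschitz functions, and no net of the sphere. It recovers the theorem with its exact constants and improves two of them. We also give short proofs of the memorization formulas.

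## 1 INTRODUCTION

Memorization of a training sample can be measured in two ways. CF-Mem asks how much the prediction on the sample suffers when the sample is withheld, and VB-Mem asks how confidently the trained model reproduces it. Anonymous (2027), henceforth *the source paper*, computes both scores for ICL linear classification and bounds the test error through the same task similarities. The scores are direct computations. Nearly all of the analytic work goes into the error bound, Theorem 4.5 of that paper.

The original proof measures the trained matrix in Frobenius norm. It therefore needs the exponential moment of a general Gaussian bilinear form, which it computes with determinants and matrix inverses. It then controls $2B$ noise vectors one at a time, where $B$ is the number of training tasks, and discretizes the sphere of test tasks.

Our starting point is that the trained matrix is an average of rank-one matrices and that exponential moments are convex. Only the rank-one case is therefore needed, and that case is scalar. We keep the source paper's outer frame, a Chernoff bound on two good training events, and replace its ingredients as follows.

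| Ingredient | Source paper | This paper |
|---|---|---|
| Evaluation noise | Two matrix Gaussian integral lemmas and four norm estimates | One scalar integral and convexity |
| Parameter norm | Lipschitz concentration (cited) and a union bound over $2B$ vectors | Cauchy–Schwarz and a density comparison |
| Uniformity over test tasks | Covering bound and net approximation (both quoted), then a union bound | Jensen's inequality on one ball |

As a by-product, $\log(4B/\delta)$ improves to $B^{-1}\log(4/\delta)$, and $d\log 9$ improves to $d\log 4$. The statements in Section 4 are numbered as in the source paper, and none of its lemmas is assumed.

## 2 RELATED WORK

**ICL theory and memorization.** The linear self-attention model follows Zhang et al. (2024). Frei & Vardi (2025) study it on Gaussian classification tasks and already write the trained parameter as a combination of rank-one prompt matrices. CF-Mem for language models is due to Zhang et al. (2023), building on Feldman (2020). The training objective, the ICL memorization scores and the results of Section 4 belong to the source paper, apart from the improved constants. Its proof of Theorem 4.5 is the only earlier one we know.

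**Uniform bounds by averaging.** Replacing a net by an average is the PAC-Bayesian method; see Catoni & Giulini (2017). The closest argument to our Step 2 is Zhivotovskiy (2021, Proposition 2), which averages a bilinear form over two small balls. With the loss factor $2$ that Theorem 4.5 allows, two balls cost a volume ratio of $(2+\sqrt2)^{2d}>9^d$. We adapt the idea to a quadratic form and a single ball, which costs $4^d$. Chen & Sanz-Alonso (2026) prove general bounds for sample cross-covariances, but with unspecified constants.

**Scalar Gaussian estimates.** The moment generating function of a product of two normal variables goes back to Craig (1936). Lemma A.2 is the classical Chernoff bound for a Gaussian norm. The choice of exponent in Step 2 is the usual one for sub-gamma variables (Boucheron et al., 2013, Section 2.4). We derive all three where they are used.

## 3 PRELIMINARIES

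**Notation.** We write $\|x\|$ for the Euclidean norm, $\|A\|_2$ for the spectral norm, and $\langle A,A'\rangle:=\mathrm{tr}(A^\top A')$. The nuclear norm $\|A\|_*$ is the sum of the singular values, so $\|pq^\top\|_*=\|p\|\|q\|$.

**Tasks and prompts.** A task is a unit vector $w\in\mathbb R^d$. A prompt $E$ for $w$ has $N$ labeled examples and one query, given by $x_i=y_iw+\xi_i$ for $i\in\{1,\dots,N,q\}$. The labels $y_i\sim U(\{\pm1\})$ and the noises $\xi_i\sim\mathcal N(0,\Lambda_\xi)$ are all independent, and $\Lambda_\xi\neq0$. Set

$$\sigma:=\|\Lambda_\xi\|_2^{1/2},\qquad c:=\frac{\sigma^2}{\sqrt N},\qquad V:=\sigma^2+\frac{\sigma^2}{N}+\frac{\sigma^4}{N},\qquad \psi(s):=\frac{Vs^2}{2(1-cs)}.$$

The function $\psi$ is increasing on $[0,1/c)$.

**Model and risk.** Linear self-attention with effective parameter $\theta\in\mathbb R^{d\times d}$ has logit and risk

$$h_\theta(E):=\Big(\frac1N\sum_{i=1}^Ny_ix_i\Big)^{\!\top}\theta\,x_q,\qquad \mathcal R(\theta):=\mathbb P\big(y_qh_\theta(\tilde E)\le0\big),$$

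where $\tilde E$ is a fresh prompt for a task $\tilde w\sim U(\mathbb S^{d-1})$.

## 4 THEORETICAL ANALYSIS

### 4.1 LEARNING WITH RANK-ONE PROMPT FEATURES

**Prompt features.** Put $P:=\frac1N\sum_{i=1}^N y_ix_i$, $Q:=y_qx_q$ and $\Phi:=PQ^\top$. The vectors $y_i\xi_i$ are again independent $\mathcal N(0,\Lambda_\xi)$. Hence $P\sim\mathcal N(w,\Lambda_\xi/N)$ and $Q\sim\mathcal N(w,\Lambda_\xi)$ are independent, and

$$y_qh_\theta(E)=\langle\theta,\Phi\rangle,\qquad \mathbb E\,\Phi=ww^\top.\tag{1}$$

**Training algorithm $\mathcal A$.** Fix tasks $\mathcal S=\{w_\tau\}_{\tau=1}^B$ and $\lambda>0$. The algorithm draws one independent prompt per task, with feature $\Phi_\tau=P_\tau Q_\tau^\top$. It then minimizes $-\frac1B\sum_\tau\langle\theta,\Phi_\tau\rangle+\frac\lambda2\|\theta\|_F^2$. By convention, $\mathcal A(\varnothing)=0$.

**Lemma 4.1 (Trained parameter).** *The minimizer is $\theta_*=\bar\Phi/\lambda$, where $\bar\Phi:=\frac1B\sum_\tau\Phi_\tau$.*

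Indeed, the objective differs from $\frac\lambda2\|\theta-\bar\Phi/\lambda\|_F^2$ by a constant.

### 4.2 THE TWO MEMORIZATION SCORES

**Definition 1 (Memorization scores).** *Fix $\tau_0\in[B]$. For $T\subseteq[B]$, let $m(T)$ be the expected margin $y_qh_\theta(E)$ on a fresh prompt for $w_{\tau_0}$, after training on the tasks indexed by $T$. Then*

$$\mathrm{Mem}_{\rm CF}:=\frac1{2^{B-1}}\sum_{T\ni\tau_0}\big[m(T)-m(T\setminus\{\tau_0\})\big],\qquad \mathrm{Mem}_{\rm VB}:=\mathbb E\langle\theta_*,\Phi_{\tau_0}\rangle.$$

In this subsection $B\ge2$. Both scores are functions of the mean similarity $\bar k:=\frac1{B-1}\sum_{\tau\ne\tau_0}(w_\tau^\top w_{\tau_0})^2$. Appendices A.2 and A.3 contain the proofs.

**Theorem 4.2 (CF-Mem).** *With $\kappa_B:=\frac{2^B-B-1}{B2^{B-1}}$,*

$$\mathrm{Mem}_{\rm CF}=\frac1{\lambda2^{B-1}}+\frac{\kappa_B}{\lambda}(1-\bar k).$$

**Theorem 4.3 (VB-Mem).** *With $c_\xi:=(1+\mathrm{tr}(\Lambda_\xi)/N)(1+\mathrm{tr}(\Lambda_\xi))$,*

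$$\mathrm{Mem}_{\rm VB}=\frac{c_\xi+(B-1)\bar k}{\lambda B}.$$

Eliminating $\bar k$ shows that the two scores rank the tasks in opposite orders.

**Corollary 4.4 (The scores disagree).**

$$\mathrm{Mem}_{\rm CF}=\frac1{\lambda2^{B-1}}+\frac{\kappa_B(B-1+c_\xi)}{\lambda(B-1)}-\frac{B\kappa_B}{B-1}\,\mathrm{Mem}_{\rm VB}.$$

### 4.3 FROM MEMORIZATION TO GENERALIZATION

The main theorem, proved in Appendix A.4, involves the two increasing functions

$$L(r):=\Big(1+\frac{\sigma r}{\sqrt N}\Big)(1+\sigma r),\qquad \epsilon(t):=2\Big(\sqrt{\frac{2Vt}{B}}+\frac{ct}{B}\Big).$$

**Theorem 4.5 (Generalization bound).** *Let $\delta\in(0,1)$, $L_\delta:=L(r)/\lambda$ and $\epsilon_\delta:=\epsilon(t)/\lambda$, where*

$$r=\sqrt d+\sqrt{2\log\tfrac{4B}\delta},\qquad t=d\log9+\log\tfrac4\delta.$$

*With probability at least $1-\delta$ over the training prompts, every $0<\eta<1/(cL_\delta)$ satisfies*

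$$\mathcal R(\theta_*)\le\exp\Big(\eta\epsilon_\delta+\frac{\eta^2L_\delta^2V}{2(1-c\eta L_\delta)}\Big)\ \mathop{\mathbb E}_{\tilde w}\exp\Big(-\frac{\eta}{\lambda B}\sum_{\tau=1}^B(\tilde w^\top w_\tau)^2\Big).$$

*The same holds with $r$ and $t$ replaced by*

$$r_0:=\sqrt d+\sqrt{\tfrac2B\log\tfrac4\delta}\ \le r,\qquad t_0:=d\log4+\log\tfrac4\delta\ <t.$$

The first assertion is exactly Theorem 4.5 of the source paper, where $V$ is written $V_\xi$. The link to memorization is the matrix $M_{\mathcal S}:=\frac1B\sum_\tau w_\tau w_\tau^\top$. The last exponent equals $-\frac\eta\lambda\tilde w^\top M_{\mathcal S}\tilde w$, while the average of $\bar k$ over $\tau_0$ equals $(B\|M_{\mathcal S}\|_F^2-1)/(B-1)$.

## A PROOFS

### A.1 TECHNICAL LEMMAS

**Lemma A.1 (One prompt).** *Let $\Phi$ be the feature of a prompt for a task $w$. For every fixed matrix $A$ with $\|A\|_*\le s<1/c$,*

$$\mathbb E\exp\langle A,\Phi-ww^\top\rangle\le e^{\psi(s)}.$$

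*Proof.* The left side is convex in $A$. By the singular value decomposition, $A$ is a convex combination of matrices $pq^\top$ with $\|p\|\|q\|\le s$. So we may assume that $A$ is one of these.

Write $p^\top P=p^\top w+aX$ and $q^\top Q=q^\top w+bY$. Here $X,Y$ are independent standard normals, $0\le a\le\sigma\|p\|/\sqrt N$ and $0\le b\le\sigma\|q\|$. Then

$$\langle A,\Phi-ww^\top\rangle=\alpha X+\beta Y+\gamma XY,\qquad \alpha:=a\,q^\top w,\quad\beta:=b\,p^\top w,\quad\gamma:=ab.$$

We have $|\alpha|\le\sigma s/\sqrt N$, $|\beta|\le\sigma s$ and $0\le\gamma\le cs<1$, so $\alpha^2+\beta^2+\gamma^2\le Vs^2$. Integrating over $Y$ leaves $\mathbb E\,e^{\alpha X+(\beta+\gamma X)^2/2}$. Completing the square in $X$ then gives

$$\log\mathbb E\,e^{\alpha X+\beta Y+\gamma XY}=\frac{\alpha^2+\beta^2+2\alpha\beta\gamma}{2(1-\gamma^2)}-\frac12\log(1-\gamma^2)\le\frac{\alpha^2+\beta^2+\gamma^2}{2(1-\gamma)}\le\psi(s).$$

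The first inequality uses $2\alpha\beta\le\alpha^2+\beta^2$ and $-\log(1-\gamma^2)\le\frac{\gamma^2}{1-\gamma^2}\le\frac{\gamma^2}{1-\gamma}$. □

**Lemma A.2 (Gaussian norm).** *If $g\sim\mathcal N(0,I_n)$ and $a\ge1$, then $\mathbb P(\|g\|\ge a\sqrt n)\le e^{-n(a-1)^2/2}$.*

*Proof.* On $\{\|x\|\ge a\sqrt n\}$, the density of $\mathcal N(0,I_n)$ divided by that of $\mathcal N(0,a^2I_n)$ is at most $a^ne^{-n(a^2-1)/2}$. Integrate over this set and use $a\le e^{a-1}$. □

### A.2 PROOF OF THEOREM 4.2

Let $k_\tau:=(w_\tau^\top w_{\tau_0})^2$, so that $k_{\tau_0}=1$. By Eq. (1) and Lemma 4.1, $\lambda m(T)$ is the mean of $k_\tau$ over $T$ when $T\ne\varnothing$, and $m(\varnothing)=0$. Thus $\mathrm{Mem}_{\rm CF}$ is affine and symmetric in $(k_\tau)_{\tau\ne\tau_0}$, and we may replace each of these numbers by $\bar k$.

After this replacement, $\lambda[m(T)-m(T\setminus\{\tau_0\})]$ equals $1$ for $T=\{\tau_0\}$ and $(1-\bar k)/|T|$ for every other $T\ni\tau_0$. Finally,

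$$\sum_{T\ni\tau_0,\ |T|\ge2}\frac1{|T|}=\frac{2^B-B-1}{B}.$$

Indeed, the left side does not depend on $\tau_0$, and summing it over $\tau_0$ counts each set of size at least two exactly once. Dividing the total by $\lambda2^{B-1}$ gives the formula. □

### A.3 PROOF OF THEOREM 4.3

By Lemma 4.1, $\lambda B\,\mathrm{Mem}_{\rm VB}=\sum_\tau\mathbb E\langle\Phi_\tau,\Phi_{\tau_0}\rangle$. A term with $\tau\ne\tau_0$ equals $(w_\tau^\top w_{\tau_0})^2$, by independence and Eq. (1). The remaining term is $\mathbb E\|P_{\tau_0}\|^2\,\mathbb E\|Q_{\tau_0}\|^2=c_\xi$. □

### A.4 PROOF OF THEOREM 4.5

Put $L_0:=L(r_0)$ and $\epsilon_0:=\epsilon(t_0)$. Both versions of the theorem have $L_0\le\lambda L_\delta$ and $\epsilon_0\le\lambda\epsilon_\delta$, and we use nothing else about $L_\delta$ and $\epsilon_\delta$.

**Step 1: The nuclear norm.** Write $P_\tau=w_\tau+\Lambda_\xi^{1/2}u_\tau/\sqrt N$ and $Q_\tau=w_\tau+\Lambda_\xi^{1/2}v_\tau$. Stack the $u_\tau$ and the $v_\tau$ into standard Gaussian vectors $u,v\in\mathbb R^{dB}$. The triangle and Cauchy–Schwarz inequalities give

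$$\|\bar\Phi\|_*\le\frac1B\sum_\tau\|P_\tau\|\|Q_\tau\|\le\Big(1+\frac{\sigma\|u\|}{\sqrt{NB}}\Big)\Big(1+\frac{\sigma\|v\|}{\sqrt B}\Big).$$

By Lemma A.2 with $n=dB$ and $a=r_0/\sqrt d$, each of $\|u\|$ and $\|v\|$ exceeds $r_0\sqrt B$ with probability at most $\delta/4$. So $\|\bar\Phi\|_*\le L_0$ with probability at least $1-\delta/2$.

**Step 2: The training noise.** Let $D(x):=x^\top(\bar\Phi-M_{\mathcal S})x$ and $\rho:=\max_{\|x\|\le1}|D(x)|$. Fix $0<s<1/c$. Since $BD(x)=\sum_\tau\langle xx^\top,\Phi_\tau-w_\tau w_\tau^\top\rangle$ has independent terms, Lemma A.1 with $A=\pm sxx^\top$ gives

$$\mathbb E\cosh(sBD(x))\le e^{B\psi(s)}\qquad\text{for each fixed }x\text{ with }\|x\|\le1.\tag{2}$$

Now fix the training prompts. Let $x_0$ attain $\rho$, let $z$ be uniform in the unit ball, and put $z':=(3x_0+z)/4$. Since $\mathbb Ez=0$,

$$|\mathbb E_zD(z')|=\frac{|9D(x_0)+\mathbb E_zD(z)|}{16}\ge\frac{9\rho-\rho}{16}=\frac\rho2.$$

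The point $z'$ is uniform in a ball of radius $1/4$ inside the unit ball, so its density is at most $4^d$ times that of $z$. By Jensen's inequality,

$$\cosh(sB\rho/2)\le\mathbb E_z\cosh(sBD(z'))\le4^d\,\mathbb E_z\cosh(sBD(z)).$$

The right side no longer involves $x_0$. By Eq. (2) and Tonelli's theorem, its mean over the training prompts is at most $4^de^{B\psi(s)}$. Markov's inequality and $\cosh y\ge e^y/2$ yield

$$\mathbb P(\rho>\epsilon_0)\le2\cdot4^d\exp\big(-B[s\epsilon_0/2-\psi(s)]\big).$$

Choose $s:=\nu/(1+c\nu)$ with $\nu:=\sqrt{2t_0/(BV)}$. Then $\epsilon_0=2V\nu+cV\nu^2$ and $\psi(s)=sV\nu/2$. The bracket therefore equals $sV\nu(1+c\nu)/2=V\nu^2/2=t_0/B$, and

$$\mathbb P(\rho>\epsilon_0)\le2\cdot4^de^{-t_0}=\delta/2.$$

**Step 3: The evaluation noise.** With probability at least $1-\delta$, both $\|\bar\Phi\|_*\le L_0$ and $\rho\le\epsilon_0$ hold. Fix such training prompts. As $\theta_*=\bar\Phi/\lambda$,

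$$\|\theta_*\|_*\le L_\delta,\qquad \tilde w^\top\theta_*\tilde w\ge\tfrac1\lambda\tilde w^\top M_{\mathcal S}\tilde w-\epsilon_\delta\quad\text{for all unit }\tilde w.$$

Let $\tilde\Phi$ be the feature of the test prompt, and let $0<\eta<1/(cL_\delta)$. Conditionally on $\tilde w$, apply Lemma A.1 with $A=-\eta\theta_*$ and $s=\eta L_\delta$. This gives

$$\mathcal R(\theta_*)\le\mathbb E\,e^{-\eta\langle\theta_*,\tilde\Phi\rangle}\le e^{\psi(\eta L_\delta)}\,\mathbb E_{\tilde w}\,e^{-\eta\tilde w^\top\theta_*\tilde w}\le e^{\eta\epsilon_\delta+\psi(\eta L_\delta)}\,\mathbb E_{\tilde w}\,e^{-\frac\eta\lambda\tilde w^\top M_{\mathcal S}\tilde w},$$

which is the claimed bound. □
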